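# THE COST OF UNKNOWN SIGNS IN THE COMMON FIXED POINT PROBLEM FOR GENERALIZED DEMIMETRIC MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluations are needed to find an approximate common fixed point of $m$ generalized demimetric mappings when the signs of their constants are unknown. Suppose that the Hilbert space is infinite-dimensional, the constants have modulus at most one, and some common fixed point has norm at most $R$. Let $\varepsilon\le R$ be the tolerance for the residuals and put $N=R^2/\varepsilon^2$. With known signs, $N+1$ evaluations suffice. With unknown signs, we prove that the optimal deterministic worst-case number is $(1+o(1))2^{m-1}N$ as $N/m^2\to\infty$. The lower bound, multiplied by the success probability, also holds for randomized algorithms. The scale $m^2$ is sharp: $o(2^mN)$ evaluations suffice as $N/m^2\to0$. We apply the results to systems of monotone inclusions with fixed point constraints.

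*2020 Mathematics Subject Classification.* Primary: 47H10, 47J26; Secondary: 47H05, 68Q17.

*Key words and phrases.* Generalized demimetric mappings, common fixed point, unknown signs, oracle complexity.

## 1. Introduction

Many questions in convex feasibility, signal recovery and optimization ask for a point left fixed by several mappings. Given a real Hilbert space $\mathcal H$ and $T_1,\dots,T_m:\mathcal H\to\mathcal H$, the problem is:

$$\text{Find } p\in\bigcap_{i=1}^m \operatorname{Fix}(T_i).\tag{1}$$

The classical approach, which goes back to the relaxation method [1], moves the current point $x$ towards $T_ix$. It works for projections and, with a suitable step size, for demicontractive mappings; see [5]. Kawasaki and Takahashi [10] considered a wider class.

**Definition 1.1.** Let $\zeta\ne0$. A mapping $T$ with $\operatorname{Fix}(T)\neq\emptyset$ is *$\zeta$-generalized demimetric* if
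$$\zeta\langle x-p,x-Tx\rangle\ge\|x-Tx\|^2\qquad\forall x\in\mathcal H,\ p\in \operatorname{Fix}(T).$$

For $\zeta<0$ the vector $Tx-x$ points away from the fixed points. Eslamian and Kamandi [6] gave a strongly convergent method for (1), coupled with a system of monotone inclusions, when each $T_i$ is $\zeta_i$-generalized demimetric and $I-T_i$ is demiclosed at zero. Their method contains the step
$$y_n^{(i)}=v_n^{(i)}+\frac{\zeta_i}{|\zeta_i|}\,\theta_n^{(i)}(T_i-I)v_n^{(i)},$$
so it must be given the $m$ signs. These signs reduce the problem to the positive case, because $2I-T$ is $(-\zeta)$-generalized demimetric.

We ask how many evaluations these $m$ bits are worth. One might expect to test the mappings one at a time, at an additive cost. The cost turns out to be multiplicative.

Fix an infinite-dimensional $\mathcal H$ and numbers $0<\varepsilon\le R$. An *instance* is a family $T_1,\dots,T_m$ such that:

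- $T_i$ is $\zeta_i$-generalized demimetric with $0<|\zeta_i|\le1$;
- $I-T_i$ is demiclosed at zero;
- there is a common fixed point $p$ with $\|p\|\le R$.

Any known bound on $|\zeta_i|$ can be reduced to $1$ by rescaling $I-T_i$. An *evaluation* at $x\in\mathcal H$ returns all of $T_1x,\dots,T_mx$. We call $x$ an *$\varepsilon$-solution* if $\max_i\|x-T_ix\|\le\varepsilon$. An algorithm knows $m,R,\varepsilon$ and chooses its points by any rule based on earlier answers.

Put $N=R^2/\varepsilon^2$. Let $Q(m,N)$ be the least $q$ such that some deterministic algorithm has an $\varepsilon$-solution among its first $q$ points on every instance. With known signs $N+1$ evaluations suffice, and trying all signs gives $Q\le2^m(N+1)$. We prove that

$$2^{m-1}\big((\sqrt N-4m)^2-1\big)\le Q(m,N)\le 2^{m-1}\big(N+11N^{2/3}\big)\qquad(N>16m^2).\tag{2}$$

Thus, asymptotically, one sign is free and every further sign doubles the cost. For larger tolerances, exhaustive search can be beaten:

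$$Q(m,N)\le160(r+1)2^{m-r}N,\qquad r=\Big\lfloor \frac{m^2}{1900N}\Big\rfloor\qquad(N\ge m/2).\tag{3}$$

We also show that $\log(Q/N)$ has order $\min\{m,N\}$ whenever this minimum is large.

Optimal evaluation counts are known for a nonexpansive mapping [15]. For one Lipschitz operator satisfying the Minty condition, which fixes its orientation, approximate solutions of the variational inequality can be found in polynomial time [2]. Exponential lower bounds are known for general Brouwer fixed points [8] and for locating Minty solutions [2]; there the exponent is the dimension. A factor $2^n$ appears in convex optimization with $n$ integer variables [4], whose feasible set is not convex. Unknown signs are a classical subject in adaptive control [14, 9], where the aim is stabilization or tracking. We know of no published complexity bound for (1) with unknown signs.

Our proofs borrow exponential weights [12], variance reduction by conditioning [3], tensor-power embeddings [11], greedy codes [7], and chains of hidden orthogonal directions [13, 17]. The main new ingredients are Lemmas 3.2 and 3.4. They estimate how many sign patterns a single evaluation can test.

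## 2. Preliminaries

By scaling we take $\varepsilon=1$ and $R=\sqrt N$. An evaluation *fails* if its point is not a $1$-solution. We use the following notation.

- $F_i=I-T_i$. It is *demiclosed at zero* if $x_n\rightharpoonup x$ and $F_ix_n\to0$ imply $F_ix=0$.
- $\mathcal B$ is the closed ball of radius $\sqrt N$ about $0$, and $P_{\mathcal B}$ is the metric projection onto it.
- A *pattern* is an element of $\{-1,1\}^m$. The *true pattern* is $(\operatorname{sign}\zeta_i)_{i=1}^m$.
- $d(\sigma,\tau)=(m-|\langle\sigma,\tau\rangle|)/2$ is the Hamming distance from $\tau$ to $\{\sigma,-\sigma\}$. It satisfies the triangle inequality.
- $V(m,h)=\sum_{0\le j\le h}\binom mj$.

We recall that $V(m,h)\le(em/h)^h$ for real $0<h\le m$, and that $\binom mr\ge(m/r)^r$. Since $|\zeta_i|\le1$, the true pattern $\tau$ satisfies

$$\tau_i\langle x-p,F_ix\rangle\ge\|F_ix\|^2\qquad\forall x\in\mathcal H,\quad i=1,\dots,m.\tag{4}$$

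Our algorithms attach to each pattern $\tau$ a point $y_\tau\in\mathcal B$ and a number $U_\tau$, both initially zero. After a failure at $x$, choose $i$ with $\|F_ix\|>1$ and put $g=F_ix/\|F_ix\|$. To *update* $\tau$ means to set

$$a_\tau=\max\{0,1-\tau_i\langle g,x-y_\tau\rangle\},\qquad y_\tau\leftarrow P_{\mathcal B}(y_\tau-a_\tau\tau_ig),\qquad U_\tau\leftarrow U_\tau+a_\tau^2 .$$

A pattern is *alive* while $U_\tau\le N$.

**Lemma 2.1.** *The true pattern is always alive.*

*Proof.* Let $\tau$ be true. By (4), $p$ lies in the half-space $\{z:\tau_i\langle g,x-z\rangle\ge1\}$. The point $y_\tau-a_\tau\tau_ig$ is the projection of $y_\tau$ onto this half-space. Since also $p\in\mathcal B$, an update decreases $\|y_\tau-p\|^2$ by at least $a_\tau^2$. Hence $U_\tau\le\|p\|^2\le N$. $\square$

**Lemma 2.2.** *With known signs, $\lfloor N\rfloor+1$ evaluations suffice. Moreover,*
$$Q(m,N)\le\min\{2^m(N+1),\,2^{N+1}\}.$$

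*Proof.* If $\tau$ is true, always evaluate at $x=y_\tau$ and update $\tau$. Each failure has $a_\tau=1$, so there are at most $\lfloor N\rfloor$ failures. Trying every pattern gives the first bound on $Q$.

For the second, start at $0$ and give each failed point $y$ the two successors $P_{\mathcal B}(y\pm g)$. Explore this binary tree to depth $\lfloor N\rfloor$. One of its branches is the run with known signs. $\square$

## 3. Algorithms and complexity analysis

### 3.1. One sign is free

The first algorithm treats two opposite patterns together. It evaluates on the line through their points, outside the open segment between them. Put $\kappa=N^{-1/3}$.

**Algorithm 1** (for a pair $\{\sigma,-\sigma\}$)

**Step 1:** For $\tau=\pm\sigma$, let $w_\tau=e^{-\kappa^2U_\tau}$ if $\tau$ is alive and $w_\tau=0$ otherwise. Let $Z=w_\sigma+w_{-\sigma}$, and stop if $Z=0$. If $w_\sigma\ne w_{-\sigma}$, put $\alpha_\tau=w_\tau/Z$. Otherwise put $\alpha_{\pm\sigma}=(1\pm\kappa)/2$.

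**Step 2:** Evaluate at
$$x=\frac{\alpha_\sigma y_\sigma-\alpha_{-\sigma}y_{-\sigma}}{\alpha_\sigma-\alpha_{-\sigma}}.$$
Stop if $x$ is a $1$-solution. Otherwise update the alive members of the pair and go to Step 1.

**Theorem 3.1.** *Let $N\ge1$. If $\sigma$ or $-\sigma$ is true, Algorithm 1 finds a $1$-solution within $N+11N^{2/3}$ evaluations. Consequently,*
$$Q(m,N)\le2^{m-1}(N+11N^{2/3}).$$

*Proof.* The choice of $x$ gives $\sum_{\tau=\pm\sigma}\alpha_\tau\tau_i(x-y_\tau)=0$ for every $i$. At a failure we therefore have $\sum\alpha_\tau a_\tau\ge1$, and hence $\sum\alpha_\tau a_\tau^2\ge1$. Since $\alpha_\tau\le(1+\kappa)w_\tau/Z$,
$$\sum_\tau w_\tau a_\tau^2\ge\frac Z{1+\kappa}.\tag{5}$$

Call a failure *large* if $a_\tau^2>1/\kappa$ for some alive $\tau$. There are at most $2(\kappa N+1)=2N^{2/3}+2$ large failures.

For $0\le z\le\kappa$ we have $e^{-z}\le1-z/(1+\kappa)$. By (5), every other failure multiplies $Z$ by at most $1-\kappa^2/(1+\kappa)^2$. Now $Z$ starts at $2$, never increases, and stays at least $e^{-\kappa^2N}$ by Lemma 2.1. The number of these failures is thus at most
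$$(1+\kappa)^2(N+\kappa^{-2}\ln2)\le N+6N^{2/3}.$$

Including the successful evaluation, the total is at most $N+8N^{2/3}+3\le N+11N^{2/3}$. To bound $Q$, run the algorithm with this budget for each of the $2^{m-1}$ pairs. $\square$

### 3.2. Beating exhaustive search

For a nonempty set $\Gamma$ of patterns, define
$$x_\Gamma=\frac1{|\Gamma|}\sum_{\tau\in\Gamma}y_\tau,\qquad c_i(\Gamma)=\frac1{|\Gamma|}\sum_{\tau\in\Gamma}\tau_i(y_\tau-x_\Gamma).$$
Call $\Gamma$ *balanced* if $\|c_i(\Gamma)\|\le1/2$ for all $i$. If $\tau_i$ is constant on $\Gamma$, then $c_i(\Gamma)=0$. In particular, singletons are balanced.

**Lemma 3.2.** *Let $N\ge m/2$ and let $r$ be an integer with $1\le r\le m^2/(1900N)$. For any points $y_\tau\in\mathcal B$, every nonempty set $\Sigma$ of patterns has a balanced subset $\Gamma$ with*
$$|\Gamma|\ge2^{r-m-1}|\Sigma|.$$

*Proof.* Choose $\tau$ uniformly in $\Sigma$. Obtain $\sigma$ by reversing an independent, uniformly chosen set of $r$ coordinates of $\tau$. Let $\Gamma_0$ consist of the elements of $\Sigma$ that differ from $\sigma$ in exactly $r$ coordinates.

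If $\Gamma_t$ is not balanced, let $i_t$ be the least index with $\|c_{i_t}(\Gamma_t)\|>1/2$. Reveal the bit $b_t$, equal to $1$ if $\tau_{i_t}\ne\sigma_{i_t}$ and to $0$ otherwise. Let $\Gamma_{t+1}$ consist of the elements of $\Gamma_t$ that agree with $\tau$ at $i_t$. The indices $i_t$ are distinct, so we reach a balanced set at some time $K\le m$.

Given the history $(\sigma,b_0,\dots,b_{t-1})$, the pattern $\tau$ is uniform on $\Gamma_t$. For $t<K$, let $\pi_t\in(0,1)$ be the conditional probability that $b_t=1$. Then
$$\mathbb E\sum_{t<K}\pi_t=\mathbb E\sum_{t<K}b_t\le r.\tag{6}$$

The points $x_{\Gamma_t}$, stopped at $K$, form a martingale in $\mathcal B$. If $x',x''$ are the two possible values of $x_{\Gamma_{t+1}}$, then $\|c_{i_t}(\Gamma_t)\|=2\pi_t(1-\pi_t)\|x'-x''\|$. The conditional mean of $\|x_{\Gamma_{t+1}}-x_{\Gamma_t}\|^2$ is therefore
$$\pi_t(1-\pi_t)\|x'-x''\|^2=\frac{\|c_{i_t}(\Gamma_t)\|^2}{4\pi_t(1-\pi_t)}\ge\frac1{16\pi_t}.$$
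Orthogonality of martingale increments gives $\mathbb E\sum_{t<K}1/\pi_t\le16N$. With (6) and the Cauchy–Schwarz inequality, this yields $\mathbb EK\le4\sqrt{rN}$.

Put $k=\lfloor8\sqrt{rN}\rfloor$. Then $K\le k$ with probability at least $1/2$. Our assumptions give $r\le k\le m/(2e)$, since $256e^2<1900$.

A complete history with $K\le k$ is determined by $\sigma$ and by its bits, padded with zeros to length $k$. At most $r$ of these bits equal $1$, so there are at most $2^mV(k,r)$ such histories. A history ending in $\Gamma$ has probability $|\Gamma|/\big(|\Sigma|\binom mr\big)$. For one of them, therefore,
$$\frac{|\Gamma|}{|\Sigma|}\ge\frac{\binom mr}{2^{m+1}V(k,r)}\ge2^{-m-1}\Big(\frac m{ek}\Big)^r\ge2^{r-m-1}.\qquad\square$$

**Algorithm 2**

**Step 1:** Choose a largest balanced subset $\Gamma$ of the set $\Sigma$ of alive patterns.

**Step 2:** Evaluate at $x_\Gamma$. Stop if it is a $1$-solution. Otherwise update every $\tau\in\Gamma$ and go to Step 1.

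**Theorem 3.3.** *Let $N\ge\max\{1,m/2\}$ and $r=\lfloor m^2/(1900N)\rfloor$. Algorithm 2 finds a $1$-solution within $160(r+1)2^{m-r}N$ evaluations.*

*Proof.* By Lemma 2.1, $\Sigma$ is never empty. At a failure,
$$\frac1{|\Gamma|}\sum_{\tau\in\Gamma}a_\tau\ge1+\langle g,c_i(\Gamma)\rangle\ge\frac12,$$
so $\sum_\tau U_\tau$ increases by at least $|\Gamma|/4$. Also $a_\tau\le1+2\sqrt N\le3\sqrt N$. Only alive patterns are updated, so no $U_\tau$ ever exceeds $10N$.

For $0\le j<r$, consider the period during which $2^{m-j-1}<|\Sigma|\le2^{m-j}$. By Lemma 3.2, each failure in it adds at least $2^{r-j-4}$ to $\sum U_\tau$. The total increase in this period is at most $10N2^{m-j}$. Hence it contains at most $160\cdot2^{m-r}N$ failures.

Once $|\Sigma|\le2^{m-r}$, each failure adds at least $1/4$, so at most $40\cdot2^{m-r}N$ failures remain. Summing and adding the successful evaluation gives the bound. $\square$

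### 3.3. The lower bound

We first place one candidate solution for each pattern. They are arranged so that every point admits an answer that is strictly consistent with almost all candidates.

**Lemma 3.4.** *Let $1\le r\le m$ be an integer and $L=4m/\sqrt r$. There are a finite-dimensional subspace $E\subset\mathcal H$ and unit vectors $z_\tau\in E$, one for each pattern, with the following property. For every $x\in\mathcal H$ there are a pattern $\sigma$, an index $i$ and a vector $g\in E$ such that $\|g\|\le1$, $\langle g,x\rangle=0$, and*
$$\tau_i\langle g,z_\tau\rangle\ge0\ \text{ for all }\tau,\qquad \tau_i\langle g,z_\tau\rangle\ge\frac1L\ \text{ if }d(\sigma,\tau)\ge r.\tag{7}$$

*Proof.* Let $J=\lceil m/(2r)\rceil$, so that $J\le m/r$. Below, $n$ runs over $1,3,\dots,2J-1$. Since $n^{-1/2}\le\sqrt{n+1}-\sqrt{n-1}$,
$$\Lambda:=\sum_n n^{-1/2}\quad\text{satisfies}\quad1\le\Lambda\le\sqrt{2J}\le\sqrt{2m/r}.$$
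Embed $E=\bigoplus_n(\mathbb R^m)^{\otimes n}$ isometrically in $\mathcal H$, and define the unit vectors
$$z_\tau=\Lambda^{-1/2}\bigoplus_n n^{-1/4}\big(\tau/\sqrt m\big)^{\otimes n}.$$
The standard basis vectors $e_i$ of the first summand satisfy
$$\tau_i\langle e_i,z_\tau\rangle=(\Lambda m)^{-1/2}\ge1/L\qquad\text{for all }\tau.\tag{8}$$

Given $x$, choose $\sigma$ with $\sigma_i\langle x,e_i\rangle\ge0$ for all $i$. In $\mathbb R^m$ put $u=\sigma/\sqrt m$ and $h_i=e_i-\sigma_iu/\sqrt m$. Then $h_i\perp u$, $\|h_i\|\le1$ and $\sum_i\sigma_ih_i=0$. Define
$$g_i=\Lambda^{-1/2}\bigoplus_n n^{-3/4}\sum_{l=1}^n u^{\otimes(l-1)}\otimes h_i\otimes u^{\otimes(n-l)}.$$
The $n$ terms of the inner sum are orthogonal, so $\|g_i\|=\|h_i\|\le1$. With $s=\langle\sigma,\tau\rangle/m$ we have $\langle h_i,\tau\rangle=\tau_i-\sigma_is$. Therefore
$$\tau_i\langle g_i,z_\tau\rangle=\frac{1-\sigma_i\tau_is}{\Lambda\sqrt m}\sum_{j=0}^{J-1}s^{2j}\ \ge\ \frac{1-|s|}{\Lambda\sqrt m}\sum_{j=0}^{J-1}s^{2j}\ \ge\ \frac{1-s^{2J}}{2\Lambda\sqrt m}.$$
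The last expression is nonnegative. If $d(\sigma,\tau)\ge r$, then $|s|\le1-2r/m$ and $s^{2J}\le e^{-2}$, so it is at least
$$\frac{1-e^{-2}}{2\sqrt2}\cdot\frac{\sqrt r}m\ge\frac1L.$$
Thus $g_i$ satisfies (7) for the index $i$. By (8), so does every convex combination of $g_i$ and $e_i$.

Finally, $\sum_i\sigma_ig_i=0$. Hence for some $i$,
$$\sigma_i\langle x,g_i\rangle\le0\le\sigma_i\langle x,e_i\rangle.$$
For this $i$, some convex combination $g$ of $g_i$ and $e_i$ is orthogonal to $x$. $\square$

**Theorem 3.5.** *Let $\mathcal H$ be infinite-dimensional, let $1\le r\le m$ be an integer, and suppose that $L=4m/\sqrt r<\sqrt N$. Suppose that, on every instance, a possibly randomized algorithm has a $1$-solution among its first $q$ points with probability at least $\beta$. Then*
$$q\ \ge\ \beta\,\frac{2^{m-1}}{V(m,2r-2)}\Big((\sqrt N-L)^2-1\Big).$$

*Proof.* Let $n=\lceil(\sqrt N-L)^2\rceil-1$. We may assume $n\ge1$, since otherwise the bound is trivial. Let $\Sigma$ be a maximal subset of $\{\tau:\tau_1=1\}$ whose elements have pairwise $d$-distance at least $2r-1$. By maximality,
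$$|\Sigma|\ge2^{m-1}/V(m,2r-2).$$
It suffices to show that $\beta\le q/(n|\Sigma|)$.

For each $x$, fix $\sigma(x),i(x),g(x)$ as in Lemma 3.4. Also fix an element $\omega(x)\in\Sigma$ nearest to $\sigma(x)$. Every $\tau\in\Sigma\setminus\{\omega(x)\}$ then has $d(\sigma(x),\tau)\ge r$.

*Step 1: a random instance.* Put $\ell=q+n$, and define $b\in(0,1)$ by $b^2=L/\sqrt N$. Then
$$\frac{L^2}{b^2}+\frac n{1-b^2}<L\sqrt N+\sqrt N(\sqrt N-L)=N.$$
We can therefore choose $\lambda>1$, $\mu\in(0,1)$, and then $\theta>0$, such that
$$\lambda^4\Big(\frac{L^2}{b^2}+\frac n{1-b^2}\Big)+4\mu^2m\ell\le N,\qquad\theta\sqrt N\le\min\{\mu,\lambda^2-\lambda\},\qquad\lambda(1-\theta)>1 .$$

A *label* is an element of the disjoint union of $\Sigma$ and $\{1,\dots,m\}$. Let $M=(|\Sigma|+m)\ell$, and fix an orthonormal set of $D>M$ vectors in $E^\perp$. From this set draw vectors $u_{c,k}$, for all labels $c$ and $1\le k\le\ell$, uniformly without replacement. Independently, draw $\tau$ uniformly from $\Sigma$. Put
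$$p=\lambda^2\Big(\frac Lb z_\tau+\frac1{\sqrt{1-b^2}}\sum_{k=1}^nu_{\tau,k}\Big)+2\mu\sum_{j=1}^m\sum_{k=1}^\ell\tau_ju_{j,k}.$$
Then $\|p\|^2\le N$.

Let $k_c(x)$ be the least $k$ with $|\langle x,u_{c,k}\rangle|\le\theta\|x\|$, or $\infty$ if there is none. Call $x$ *exposed* if $k_\tau(x)>n$, or if $k_c(x)=\infty$ for some label $c$. The point $p$ is exposed, because $\langle p,u_{\tau,k}\rangle>1>\theta\|p\|$ for $k\le n$.

At exposed points define $F_jx=\tau_j(x-p)$ for all $j$. At any other point write $i,g,\omega$ for $i(x),g(x),\omega(x)$, and let $\Pi_x$ be the orthogonal projection onto $x^\perp$. Define
$$\begin{aligned}F_ix&=-\lambda\,\Pi_xv,\qquad v=bg+\sqrt{1-b^2\|g\|^2}\;\omega_i\,u_{\omega,k_\omega(x)},\\ F_jx&=-\mu\,\Pi_xu_{j,k_j(x)}\qquad(j\ne i).\end{aligned}\tag{9}$$
Set $T_j=I-F_j$.

*Step 2: this is an instance.* Let $x$ be unexposed. The vectors $v$ and $u_{j,k_j(x)}$ have norm one, and $\Pi_x$ moves each by at most $\theta$. Hence
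$$1<\lambda(1-\theta)\le\|F_ix\|\le\lambda,\qquad\mu(1-\theta)\le\|F_jx\|\le\mu\quad(j\neq i).\tag{10}$$

We claim that $\tau_i\langle p,v\rangle\ge\lambda^2$. If $\omega\ne\tau$, then (7) gives
$$\tau_i\langle p,v\rangle=\lambda^2L\,\tau_i\langle z_\tau,g\rangle\ge\lambda^2.$$
If $\omega=\tau$, the contribution of $bg$ is nonnegative by (7). Since $k_\tau(x)\le n$, the other term of $v$ contributes $\lambda^2\sqrt{1-b^2\|g\|^2}/\sqrt{1-b^2}\ge\lambda^2$. This proves the claim.

The values $F_ix$ and $F_jx$ are orthogonal to $x$. Consequently,
$$\tau_i\langle x-p,F_ix\rangle\ge\lambda(\lambda^2-\theta\sqrt N)\ge\lambda^2,\qquad \tau_j\langle x-p,F_jx\rangle\ge\mu(2\mu-\theta\sqrt N)\ge\mu^2 .$$
With (10), this gives (4) at unexposed points. At exposed points (4) is an equality.

By (10), each $F_j$ is bounded away from zero on the unexposed points. Thus $\operatorname{Fix}(T_j)=\{p\}$, and $F_jx_k\to0$ forces $x_k\to p$. So $T_j$ is $\tau_j$-generalized demimetric and $F_j$ is demiclosed at zero. Again by (10), every $1$-solution is exposed.

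*Step 3: exposed points are hard to reach.* Fix the random seed of the algorithm. We run it for $q$ steps against a simulated oracle that does not use $\tau$.

The simulation keeps a counter $t_c$ for each label, initially $0$. At a point $x$ it answers by (9), with each $k_c(x)$ replaced by $\min\{k_c(x),t_c+1\}$. It then adds one to $t_{\omega(x)}$ and to $t_1,\dots,t_m$.

Each new point $x$ depends only on the vectors $u_{c,k}$ with $k\le t_c$. Given these vectors, each $u_{c,t_c+1}$ is uniform among at least $D-M$ remaining ones. By Bessel's inequality, at most $\theta^{-2}$ of them satisfy $|\langle x,u\rangle|>\theta\|x\|$. Hence, outside an event of probability at most
$$\frac{q(|\Sigma|+m)}{\theta^2(D-M)},$$
we have $k_c(x)\le t_c+1$ for every label at every step.

The simulated run is independent of $\tau$, and its final counters satisfy $\sum_{\omega\in\Sigma}t_\omega=q$. So the final value of $t_\tau$ is at least $n$ with probability at most $q/(n|\Sigma|)$.

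Suppose that neither event occurs. Then all simulated points are unexposed, and all simulated answers equal the true ones. By induction the true run coincides with the simulated run, so it contains no $1$-solution. Averaging over the seed and letting $D\to\infty$ gives $\beta\le q/(n|\Sigma|)$. $\square$

Taking $r=\beta=1$ and using Theorem 3.1 proves (2). Theorem 3.3 proves (3).

**Corollary 3.6.** *Let $\mathcal H$ be infinite-dimensional and $N\ge1$.*

1. *If $N/m^2\to\infty$, then $Q(m,N)/(2^{m-1}N)\to1$.*
2. *If $N/m^2\to0$, then $Q(m,N)/(2^{m-1}N)\to0$.*
3. *If $N\ge128m$ and $h=128m^2/N$, then $Q(m,N)\ge2^{m-4}N(em/h)^{-h}$.*
4. *If $N\ge1280$ and $m'=\min\{m,\lfloor N/1280\rfloor\}$, then*
$$2^{m'/2-4}N\le Q(m,N)\le2^{\min\{m,N\}+1}N.$$

*Proof.* Part 1 follows from (2). In part 2 we have $m\to\infty$. Use (3) when $N\ge m/2$, and the bound $2^{N+1}$ of Lemma 2.2 otherwise.

For part 3, apply Theorem 3.5 with $r=\lceil h/2\rceil$. Then $2r-2\le h\le m$ and $L\le\sqrt N/2$, so $(\sqrt N-L)^2-1\ge N/8$.

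For part 4, adjoining identity mappings shows that $Q(m,N)\ge Q(m',N)$. Apply part 3 with $m'$ in place of $m$. Then $h\le m'/10$, so
$$(em'/h)^h\le(10e)^{m'/10}\le2^{m'/2}.$$
The upper bound follows from Lemma 2.2. $\square$

**Remark 1.** When $m\ll N\ll m^2$, our bounds place $\log(2^mN/Q)$ between constant multiples of $m^2/N$ and $(m^2/N)\log(N/m)$. We have not closed this logarithmic gap.

**Remark 2.** Only evaluations are counted. Algorithm 1 may evaluate, and stop, far outside $\mathcal B$. Algorithm 2 stores $2^m$ points, and we make no claim about its arithmetic cost.

## 4. Applications

### 4.1. Systems of monotone inclusions with fixed point constraints

The problem of [6] adds to (1) the conditions $0\in(A_i+B_i)p$ for $i=1,\dots,m$. Here $B_i$ is maximal monotone, and $A_i$ is monotone and Lipschitz continuous.

Assume that a solution $p$ of the whole system lies in $\mathcal B$. Assume also that we know steps $\lambda_i>0$ for which $\lambda_iA_i$ is $\gamma$-Lipschitz with $\gamma<1$. Following Tseng [16], put
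$$u_i=(I+\lambda_iB_i)^{-1}(x-\lambda_iA_ix),\qquad G_ix=\tfrac12\big(x-u_i-\lambda_i(A_ix-A_iu_i)\big).$$
Since $2\|G_ix\|\ge(1-\gamma)\|x-u_i\|$, the zeros of $G_i$ are exactly those of $A_i+B_i$. Let an evaluation also return all $G_ix$, and require a $1$-solution to satisfy $\|G_ix\|\le1$ as well.

**Theorem 4.1.** *For this problem in an infinite-dimensional space, the optimal deterministic number of evaluations lies between $2^{m-4}N$ and $2^m(N+1)$ if $N\ge64m^2$. It is $o(2^mN)$ if $N\ge1$ and $N/m^2\to0$.*

*Proof.* For the lower bound take $A_i=B_i=0$ and apply (2).

For the upper bounds, note that $2G_ix\in\lambda_i(A_i+B_i)u_i$. Monotonicity gives $\langle G_ix,u_i-p\rangle\ge0$. Expanding $\|x-u_i-2G_ix\|^2\le\|x-u_i\|^2$ gives $\langle G_ix,x-u_i\rangle\ge\|G_ix\|^2$. Hence $G_i$ satisfies (4) with the known sign $+1$.

Use this sign for all patterns whenever an update comes from some $G_i$. The corresponding vector $c_i(\Gamma)$ vanishes for every $\Gamma$, so the balanced sets are unchanged. The proofs of Lemma 2.2 and Theorem 3.3 now apply as written. $\square$

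### 4.2. Mappings with a two-point inequality

Projections, resolvents and suitably relaxed strict pseudo-contractions satisfy
$$\tau_i\langle x-y,F_ix-F_iy\rangle\ge\|F_ix-F_iy\|^2\qquad\forall x,y\in\mathcal H\tag{11}$$
with $\tau_i=1$. The mappings $2I-T$ formed from them satisfy it with $\tau_i=-1$. For such families the signs do have an additive cost.

**Proposition 4.2.** *For instances whose unknown true pattern satisfies (11), $\lfloor N\rfloor+1+m$ evaluations suffice.*

*Proof.* Run the known-sign method of Lemma 2.2. When $\tau_i$ is first needed, we have a point $x$ with $f=F_ix\ne0$. Evaluate at $y=2\sqrt N f/\|f\|$. If $F_iy=f$, then $\langle y-p,F_iy\rangle>0$, so $\tau_i=1$. Otherwise (11) shows that $\tau_i$ is the sign of $\langle x-y,f-F_iy\rangle$. $\square$

### 4.3. Smooth mappings

Smoothness alone gives no such improvement.

**Proposition 4.3.** *For deterministic algorithms, Theorem 3.5 remains true if the mappings are required to be $C^\infty$ and Lipschitz continuous, with no prescribed Lipschitz constant.*

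*Proof.* Suppose that an algorithm fails at all of its first $q$ points on an instance from the proof of Theorem 3.5. Let $x_t$ be the distinct points visited. Fix $j$ and put $f_t=F_jx_t$, which is nonzero because $x_t\ne p$. Define
$$M_tz=\frac{\langle z,f_t\rangle}{\tau_j\langle x_t-p,f_t\rangle}f_t .$$
By (4), $M_t$ is self-adjoint with $0\le M_t\le I$.

Choose smooth radial functions $\psi_t:\mathcal H\to[0,1]$ with $\psi_t(x_t)=1$, supported in disjoint balls about the $x_t$ of radii at most $\|f_t\|/2$. Put
$$M(x)=I-\sum_t\psi_t(x)(I-M_t),\qquad\widetilde F_jx=\tau_jM(x)(x-p).$$
Then $\widetilde F_j$ is smooth and Lipschitz, and $\widetilde F_jx_t=f_t$. It satisfies (4) because $0\le M(x)\le I$.

On the ball about $x_t$, the operator $M(x)$ commutes with $M_t$ and dominates it. There $\|\widetilde F_jx\|\ge\|M_t(x-p)\|\ge\|f_t\|/2$. Elsewhere $\widetilde F_jx=\tau_j(x-p)$. So $p$ is the only zero of $\widetilde F_j$, and $\widetilde F_j$ is demiclosed at zero.

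The mappings $I-\widetilde F_j$ thus form a smooth instance on which the algorithm has the same unsuccessful run. $\square$

## 5. Numerical illustration

The table gives values of the proved bounds; it does not report experiments. The bounds in (2) are rounded outwards.

| $m$ | $R/\varepsilon$ | Sufficient with known signs | Necessary with unknown signs | Sufficient with unknown signs |
|---|---|---|---|---|
| 10 | $10^3$ | $10^6+1$ | $4.71\cdot10^{8}$ | $5.69\cdot10^{8}$ |
| 20 | $10^3$ | $10^6+1$ | $4.43\cdot10^{11}$ | $5.82\cdot10^{11}$ |
| 40 | $10^4$ | $10^8+1$ | $5.32\cdot10^{19}$ | $5.63\cdot10^{19}$ |
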